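# Optimal Scheduling and Exact Cost Analysis for Multistage Jobs with Geometric Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins policy minimizes the mean number of waiting jobs in the preemptive M/G/1 queue. Scully, Harchol-Balter, and Scheller-Wolf computed this minimum exactly for *multistage jobs*, which pass through a finite acyclic network of observable stages. The mean, however, is only the first-order term of the generating function of the number $N_Q$ of waiting jobs.

For every $z\ge0$, we determine the infimum of $\mathbf E[1+z+\dots+z^{N_Q-1}]$ over non-idling policies that restart with each busy period. Stage sizes may have any distributions for which the load is below 1. The answer is an integral of the solution to an optimal stopping equation for a single job, and the known formula is its case $z=1$. When the infimum is finite, an index policy with tolerance $\delta$ comes within $O(\delta)$ of it. We deduce the best achievable decay rate of the queue length distribution, and we give a two-stage example in which the Gittins policy misses that rate.

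## 1 Introduction

Optimal scheduling in the preemptive M/G/1 queue is mostly a theory of means. With known job sizes little is lost by this, because serving the shortest remaining job minimizes the queue length on every sample path [11]. With uncertain sizes, the Gittins policy minimizes the mean queue length [4, 12], but it has no such guarantee for the rest of the distribution.

Scully, Harchol-Balter, and Scheller-Wolf [13] model uncertain sizes by *multistage jobs*. The scheduler sees which stage a job is in and how long that stage has been served. Their main result [13, Theorem 5.1] is an exact formula for the optimal mean queueing time. By Little's law, it also gives the optimal mean of $N_Q$, the number of waiting jobs.

A system designer may care about other features of $N_Q$. For $z\ge0$, define the *geometric holding cost*

$$h(n)=1+z+\dots+z^{n-1},\qquad h(0)=0 .$$

This family covers several goals.

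- At $z=0$, $\mathbf E[h(N_Q)]$ is the probability that some job is waiting.
- At $z=1$, it is the mean queue length.
- At $z>1$, it is a normalized exponential moment, which controls the probability of a long queue.

For $z\ne1$ we have $\mathbf E[h(N_Q)]=(\mathbf E[z^{N_Q}]-1)/(z-1)$. Minimizing the cost therefore answers the following question.

> At each point $z$, what is the best value of the queue length generating function that scheduling can achieve?

Our main result is an exact answer for every $z\ge0$:

$$\inf_{\text{policies}}\mathbf E[h(N_Q)]=\lambda^2\sum_i\int_0^\infty\!\!\int_0^\infty q_i\bar F_i(y)\,\varphi_s'\langle i,y\rangle\,\varphi'_s(a)\,ds\,dy .$$

Here $\lambda$ is the arrival rate, $q_i$ is the probability of visiting stage $i$, and $\bar F_i$ is the tail of that stage's size. The function $\varphi$ solves an equation that involves the state of only one job. At $z=1$ the equation has an explicit solution, and the display becomes the formula of [13].

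### 1.1 Background and Challenges

The analysis of the mean in [13] rests on two simplifications. The cost function splits into terms for single jobs and pairs of jobs. Also, a job's priority comes from a stopping problem with a constant cost rate, which can be solved without knowing $\lambda$.

Both fail when $z\ne1$. The cost function has a term for every subset of jobs. Moreover, jobs that arrive during one job's service change the cost of continuing to serve it. The cost rate in the stopping problem thus depends on the solution of that same problem.

For $z>1$ there is a further difficulty. The optimal cost may be infinite even though the queue is stable, and it may be finite even though job sizes are heavy-tailed. The proof must cover both possibilities.

### 1.2 Contributions

We work in the model of Section 2, which assumes neither densities nor moments beyond the first.

- We introduce the *single-job equation*, which defines an index for each $z\ge0$, and we prove that it has a solution (Section 3). For $z\ge1$, a solution is the limit of a monotone iteration. For $z<1$, our existence proof is not constructive.
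- We give an *exact formula for the optimal cost* (Theorem 4.1). When this cost is finite, an index policy with tolerance $\delta$ is within $O(\delta)$ of it.
- We find exactly when the optimal cost is finite, and hence the *optimal decay rate* of the queue length distribution (Theorem 5.2).
- We show that the Gittins policy can have infinite cost when the optimum is finite. For $1\le z<1/\rho$, where $\rho$ is the load, we bound the cost of its version with a tolerance (Section 6).

### 1.3 Related Work

Scully and Harchol-Balter [12] prove that the Gittins policy is optimal for general Markov-process jobs, batch arrivals, and state-dependent holding costs. Hong and Scully [6] bound its suboptimality with renewal arrivals and multiple servers. In both papers the cost is a sum over jobs. The SOAP analysis [14] gives response time transforms for a fixed rank-based policy. For special size distributions, such as those with decreasing hazard rate, one policy minimizes the queue length stochastically [10].

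The closest work on multiplicative costs is Nash's generalized bandit problem [9] and its extension to branching bandits by Crosbie and Glazebrook [2]. These works establish index rules for models with discrete decision epochs, so it is not new that multiplicative costs lead to indices. Our contribution is the formula for the optimal stationary cost and its finiteness criterion, for preemptible stages of general size.

Two ideas in our proof come from earlier work. Writing a cost function as an integral of products of single-job derivatives is due to Whittle [15, 16, 17], and it is also the method of [13]. Approximate index strategies for Nash's model were studied by Fay and Walrand [3].

Atar, Goswami, and Shwartz [1] find an asymptotically optimal priority rule for an exponential queue length cost, with exponential sizes and a finite horizon. The tail of *response time* is optimized in [5, 18]. Stopping problems with a negative discount rate, which we use in Section 5, also appear in [5].

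## 2 System Model

### 2.1 Multistage Jobs

Independent jobs arrive as a Poisson process of rate $\lambda>0$. There is a finite set $\mathcal I$ of stages. A job starts in stage $i$ with probability $p_{ai}$. After stage $i$, it enters stage $j$ with probability $p_{ij}$ and completes with the remaining probability. The transitions are acyclic.

Each stage $i$ has a positive size with tail $\bar F_i$ and finite mean. All sizes and transitions are independent. This is the model of [13], with a random initial stage in place of an initial stage of size zero.

A job's *state* is $x=\langle i,y\rangle$, where $y$ is the age of its current stage $i$ and $\bar F_i(y)>0$. We use the following notation.

| Notation | Description |
|---|---|
| $Y(t)$ | state after $t$ units of service |
| $X$ | service needed to complete the job |
| $\mathbf E_x$, $\mathbf E_a$ | expectation for a job in state $x$, and for a new job |
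| $m(x)=\mathbf E_x[X]$ | expected remaining size |
| $q_i$ | probability that a new job visits stage $i$ |
| $u(a)=\sum_i p_{ai}u\langle i,0\rangle$ | average of a function $u$ over new jobs |
| $u(i+)=\sum_j p_{ij}u\langle j,0\rangle$ | average of $u$ just after stage $i$ |

Functions of the job state are taken to be $0$ once the job has completed. We assume that $\rho=\lambda m(a)<1$.

### 2.2 Policies and Costs

Consider a busy period $[0,B]$. Label jobs by their initial stage and by their order of arrival among jobs with that initial stage. The trajectories $Y_j$ are then independent of one another and of the arrival process, which includes the initial stages.

A *policy* serves the jobs present at rates $\gamma_j(t)\ge0$ that sum to $1$, so preemption and processor sharing are allowed. Let $T_j(t)$ be the service received by job $j$ up to time $t$. Policies are nonanticipating in the usual sense for continuous-time bandits [8]. That is, for all $t$ and all $b_j\in[0,\infty]$, the event $\{T_j(t)\le b_j\text{ for all }j\}$ is determined by the arrivals up to $t$, the paths $Y_j$ on $[0,b_j]$, and independent randomization. The policy starts afresh in each busy period.

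Let $N$ be the number of jobs present, and let $N_Q=(N-1)^+$. Every policy has $\mathbf E[B]=m(a)/(1-\rho)$. By the renewal-reward theorem, the stationary cost is

$$\mathbf E[h(N_Q)]=\lambda(1-\rho)J,\qquad\text{where } J=\mathbf E\int_0^B h(N(t)-1)\,dt. \tag{2.1}$$

Throughout, $\theta=z-1$. We often use the identity $h(n)=1+zh(n-1)$ for $n\ge1$.

### 2.3 The Serve and Arrive Operators

For a function $u$ of the job state, we write $\Delta u=g$ if $g$ is bounded and measurable and, for all $i$ and $y\ge0$,

$$\bar F_i(y)\bigl(u\langle i,y\rangle-u(i+)\bigr)=u\langle i,0\rangle-u(i+)+\int_0^y\bar F_i(v)\,g\langle i,v\rangle\,dv. \tag{2.2}$$

Products with $\bar F_i=0$ are read as $0$. This determines $g$ up to null sets of ages, and we fix one version. When densities exist, $\Delta$ is the serve operator of [13].

Subtract (2.2) at $y$ from (2.2) at $y+t$, and divide by $\bar F_i(y)$. This shows that the expected change in $u$, over $t$ units of service or until the stage ends, equals the expected integral of $g$. Summing over stages, we find that for bounded $u$,

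$$u(Y(t))-\int_0^t\Delta u(Y(v))\,dv\quad\text{is a right-continuous martingale.} \tag{2.3}$$

If $f$ is bounded, then $u(x)=\mathbf E_x\int_0^Xf(Y(t))\,dt$ satisfies $\Delta u=-f$. Property (2.3) holds for this $u$ as well, because the process is the conditional expectation of $\int_0^Xf(Y(t))\,dt$.

A *system state* is a list $\mathbf x=(x_1,\dots,x_n)$ of job states, and $\mathbf x_{-k}$ is this list without job $k$. The operator $\Delta_k$ applies $\Delta$ to coordinate $k$. The arrive operator is

$$\Lambda\Phi(\mathbf x)=\lambda\sum_ip_{ai}\bigl(\Phi(\mathbf x,\langle i,0\rangle)-\Phi(\mathbf x)\bigr).$$

We need the following form of Dynkin's formula.

**Lemma 2.1.** *Let $\Phi$ be a finite linear combination of functions of the following two kinds:*

1. *$\prod_k(1+u(x_k))$, or an elementary symmetric polynomial in the $u(x_k)$, where $u$ is bounded and $\Delta u$ exists;*
2. *$\sum_k\mathbf E_{x_k}\int_0^Xf(Y(t))\,dt$, where $f$ is bounded.*

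*Under every policy, the following process is a martingale:*

$$\Phi(\mathbf x(t\wedge B))-\int_0^{t\wedge B}\Bigl(\sum_k\gamma_k(v)\Delta_k+\Lambda\Bigr)\Phi(\mathbf x(v))\,dv .$$

*Proof.* See Appendix A.

## 3 The Single-Job Equation: An Index for Geometric Costs

We first define the equation and its index. We then show how to solve it and relate it to the Gittins index.

### 3.1 Definition of the Single-Job Equation

A *profile* is a function $\varphi_s(x)$ of $s\ge0$ and a job state $x$ that is measurable in $x$, is concave and nondecreasing in $s$, and satisfies $0\le\varphi_s\le s$. Its right derivative in $s$, written $\varphi_s'(x)$, lies in $[0,1]$ and is nonincreasing. Given a profile, define

$$
\begin{aligned}
I_s(x)&=\int_0^s\varphi'_v(a)\varphi'_v(x)\,dv,\\
c_s(x)&=1+\lambda\varphi_s(a)+\lambda\theta I_s(x)=1+\lambda\int_0^s\varphi'_v(a)\bigl(1+\theta\varphi'_v(x)\bigr)\,dv .
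\end{aligned}\tag{3.1}
$$

A subscript $\infty$ denotes the limit as $s\to\infty$. Since $\theta\ge-1$, the rate $c_s$ is nondecreasing in $s$, and

$$1\le c_s\le1+\lambda(1+z)\varphi_s(a).$$

Let $\mu$ be the probability measure on $[0,\infty]$ with $\mu((v,\infty])=\varphi'_v(a)$. Fubini's theorem gives

$$I_s(x)=\int\varphi_{v\wedge s}(x)\,\mu(dv),\qquad \varphi_s(a)=\int(v\wedge s)\,\mu(dv). \tag{3.2}$$

**Definition 3.1.** A profile solves the *single-job equation* if, for every $s$, $\Delta\varphi_s$ exists and

$$\Delta\varphi_s+c_s\ge0,\qquad\text{with equality wherever }\varphi_s<s. \tag{3.3}$$

This is the optimality equation of a stopping problem. We serve one job at cost rate $c_s(x)$, and we may give up at any time for a penalty $s$. The term $\lambda\theta I_s(x)$ in the cost rate is what distinguishes it from the problem in [13].

By (2.3), every solution satisfies $\varphi_s(x)\le\mathbf E_x\int_0^Xc_s(Y(t))\,dt$. Consequently,

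$$
\begin{aligned}
\varphi_s(x)&\le\bigl(1+\lambda(1+z)\varphi_s(a)\bigr)m(x),\\
(1-\rho)\varphi_s(a)&\le m(a)+\lambda\theta\,\mathbf E_a\int_0^XI_s(Y(t))\,dt .
\end{aligned}\tag{3.4}
$$

**Definition 3.2.** The *index* of state $x$ under a profile $\varphi$ is

$$\sigma(x)=\sup\{s:\varphi_s(x)=s\}.$$

For $\delta>0$, the *$\delta$-index policy* works in rounds. Each round selects a job of least index, say $\sigma$. That job is served until its index is at least $\sigma+\delta$, it completes, or another job arrives.

By concavity, $\varphi_s(x)<s$ if and only if $s>\sigma(x)$. The tolerance $\delta$ prevents infinitely rapid switching among tied jobs.

### 3.2 Reduction to Single-Stage Problems

A *stopping policy* assigns a finite age $b_i$ to each stage $i$. It gives up as soon as the state is $\langle i,y\rangle$ with $y\ge b_i$. We write $\tau\le X$ for the service it provides, so it gives up on the event $\{\tau<X\}$. Infima over $\tau$ range over stopping policies.

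**Lemma 3.3.** *Let $\alpha\in\mathbb R$ and $s\ge0$, and let $\ell\ge0$ be bounded and measurable. Define*

$$u(x)=\inf_\tau\mathbf E_x\Bigl[\int_0^\tau e^{-\alpha t}\ell(Y(t))\,dt+se^{-\alpha\tau}\mathbf 1\{\tau<X\}\Bigr].$$

*Then $0\le u\le s$, and the infima at all the states $\langle i,0\rangle$ can be approached simultaneously. With $w(y)=e^{-\alpha y}\bar F_i(y)$,*

$$w(y)\bigl(u\langle i,y\rangle-u(i+)\bigr)=\inf_{b\ge y}\Bigl[\int_y^bw(v)\bigl(\ell\langle i,v\rangle-\alpha u(i+)\bigr)dv+\bigl(s-u(i+)\bigr)w(b)\Bigr]. \tag{3.5}$$

*Moreover, $\Delta u$ exists, $|\Delta u|\le2(\sup\ell+|\alpha|s)$, and*

$$\Delta u-\alpha u+\ell\ge0,\qquad\text{with equality wherever }u<s.$$

*Proof.* See Appendix A.

Equation (3.5) computes $u$ in one backward pass through the stages, using only one-dimensional minimizations. It plays the role of the composition law of [13].

Given a profile $\varphi$, let $(\mathcal T\varphi)_s$ be the function $u$ of Lemma 3.3 with

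$$\alpha=\lambda,\qquad\ell=c_s+\lambda\varphi_s .$$

At a fixed point of $\mathcal T$, the discount and the added term cancel, leaving (3.3). We include them because they make $\mathcal T$ preserve concavity even when $z<1$.

**Proposition 3.4.** *For every $z\ge0$, the single-job equation has a solution. For $z\ge1$, the iterates $\mathcal T^n0$ increase pointwise to a solution.*

*Proof.* See Appendix A.

Our results hold for every solution, so we do not need uniqueness.

### 3.3 The Single-Job Equation and the Gittins Index

Let $f_r(x)=\inf_\tau\mathbf E_x[\tau+r\mathbf 1\{\tau<X\}]$. This equals $r-V_x(r)$, where $V$ is the single-job profit function of [13]. The Gittins policy serves a job that minimizes $\sup\{r:f_r(x)=r\}$ [13, Proposition 3.6]. As in [13], put

$$\rho[r]=\lambda f_r(a),\qquad s[r]=\frac{r}{1-\rho[r]}.$$

Since $\rho[r]\le\rho<1$, the map $r\mapsto s[r]$ is an increasing bijection of $[0,\infty)$. The next proposition restates the single-job cost function of [13] in our terms.

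**Proposition 3.5.** *For $z=1$, a solution is $\varphi_{s[r]}=f_r/(1-\rho[r])$. It satisfies $\varphi_\infty\le m/(1-\rho)$, and its index orders jobs as the Gittins policy does.*

*Proof.* For $s=s[r]$ we have $c_s=1+\lambda\varphi_s(a)=1/(1-\rho[r])$. Hence

$$\varphi_s(x)=\inf_\tau\bigl(c_s\mathbf E_x[\tau]+s\mathbf P_x\{\tau<X\}\bigr).$$

Applying this to a new job and solving for $c_s$ gives

$$c_s=\inf_\tau\frac{1+\lambda s\mathbf P_a\{\tau<X\}}{1-\lambda\mathbf E_a[\tau]}.$$

Thus $c_s$ is concave and nondecreasing in $s$, and so is $\varphi_s(x)$. Lemma 3.3 applied to $f_r$ gives (3.3). The remaining claims follow from $f_r\le m$ and the monotonicity of $s[r]$. ∎

## 4 Cost Analysis

For a profile $\varphi$, define

$$M=\mathbf E_a\int_0^XI_\infty(Y(t))\,dt=\sum_{i\in\mathcal I}\int_0^\infty\!\!\int_0^\infty q_i\bar F_i(y)\,\varphi'_s\langle i,y\rangle\,\varphi'_s(a)\,ds\,dy. \tag{4.1}$$

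**Theorem 4.1 (Optimal Geometric Holding Cost).** *In the model of Section 2, let $z\ge0$, and let $\varphi$ be any solution of the single-job equation. Then*

$$\inf_{\text{policies}}\mathbf E[h(N_Q)]=\lambda^2M .$$

*This value is finite if and only if $\varphi_\infty(a)<\infty$, which always holds for $z\le1$. When it is finite, for every $\delta>0$ with $2\lambda z\delta<1$, the $\delta$-index policy satisfies*

$$\mathbf E[h(N_Q)]\le\frac{\lambda^2M+2\lambda\rho\delta}{1-2\lambda z\delta}. \tag{4.2}$$

At $z=1$, Little's law shows that the optimal mean queueing time is $\lambda M$. Inserting Proposition 3.5 and substituting $s=s[r]$ gives the expression in [13, Theorem 5.1].

As a check at other values of $z$, take a single exponential stage of rate $\beta>\lambda z$. A solution is $\varphi_s=\min\{s,1/(\beta-\lambda z)\}$. Then $\lambda^2M=\rho^2/(1-\rho z)$, which agrees with the geometric distribution of the M/M/1 queue length.

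The proof of Theorem 4.1 has three steps:

- we build a candidate cost function from a profile (Section 4.1);
- we use it to bound the cost of every policy from below (Section 4.2);
- we use it to bound the cost of the $\delta$-index policy from above (Section 4.3).

### 4.1 Guessing the Cost Function

For $d\in\{1,2\}$ and $\mathbf u\in[0,1]^n$, let

$$G_d(\mathbf u)=\sum_{A\subseteq\{1,\dots,n\},\ |A|\ge d}\theta^{|A|-d}\prod_{k\in A}u_k,$$

with $0^0=1$. Separating the sets that contain $k$ gives

$$G_1(\mathbf u)=u_k+(1+\theta u_k)G_1(\mathbf u_{-k}),\qquad G_2(\mathbf u)=G_2(\mathbf u_{-k})+u_kG_1(\mathbf u_{-k}). \tag{4.3}$$

By the first recursion, $G_1(\mathbf u)$ is the expectation of $h$ at the number of successes in independent trials with probabilities $u_1,\dots,u_n$. So $G_1$ is nonnegative and nondecreasing in each coordinate, and $G_1(1,\dots,1)=h(n)$. This is true for all $z\ge0$. The second recursion then gives $0\le G_2(\mathbf u)\le\sum_{j=1}^{n-1}h(j)$.

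Let $\varphi$ be a profile with $\varphi_\infty$ finite everywhere. Then $I_\infty\le\varphi_\infty(a)$ is bounded. Define

$$\psi_0=\frac{\lambda M}{1-\rho},\qquad\psi(x)=\lambda\,\mathbf E_x\int_0^X\bigl(\psi_0+I_\infty(Y(t))\bigr)dt .$$

Note that $\psi(a)=\rho\psi_0+\lambda M=\psi_0$. Our candidate for the remaining cost of a busy period is

$$\Phi(\mathbf x)=\sum_k\psi(x_k)+\int_0^\infty G_2(\varphi'_s(\mathbf x))\,ds, \tag{4.4}$$

where $\varphi_s'(\mathbf x)=(\varphi'_s(x_1),\dots,\varphi'_s(x_n))$. At $z=1$, only pairs contribute to $G_2$.

The key property of $\Phi$ is that, from the viewpoint of one job, all the other jobs act as a *nonnegative mixture of penalties* $s$.

**Lemma 4.2.** *Fix a system state with $n\ge1$ jobs and a job $k$. There is a nonnegative measure $\nu$ on $[0,\infty)$, depending only on $\mathbf x_{-k}$, such that*

$$\Phi(\mathbf x)=\Phi(\mathbf x_{-k})+\psi(x_k)+\int\varphi_s(x_k)\,\nu(ds), \tag{4.5}$$

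$$h(n-1)+\Lambda\Phi(\mathbf x)+\Delta\psi(x_k)=\int c_s(x_k)\,\nu(ds). \tag{4.6}$$

*The measure has total mass $h(n-1)$ and no mass below $\min_{j\ne k}\sigma(x_j)$. Also, $\Phi\ge0$ and $\Lambda\Phi\ge0$.*

*Proof.* The function $s\mapsto G_1(\varphi'_s(\mathbf x_{-k}))$ is nonincreasing and right-continuous, is at most $h(n-1)$, and tends to $0$. Let $\nu((s,\infty))$ equal this function, and put the rest of the total mass $h(n-1)$ at $0$. For $s<\min_{j\ne k}\sigma(x_j)$, every $\varphi'_s(x_j)$ with $j\ne k$ equals $1$, so $\nu([0,s])=0$.

Equation (4.5) follows from the second recursion in (4.3) and Fubini's theorem. Applying that recursion to an arriving job, and then the first recursion to job $k$, gives

$$
\begin{aligned}
\Lambda\Phi(\mathbf x)&=\lambda\psi_0+\lambda\int_0^\infty\varphi'_v(a)\,G_1(\varphi'_v(\mathbf x))\,dv\\
&=\lambda\psi_0+\lambda I_\infty(x_k)+\lambda\int_0^\infty\varphi'_v(a)\bigl(1+\theta\varphi'_v(x_k)\bigr)\nu((v,\infty))\,dv\\
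&=-\Delta\psi(x_k)+\int\bigl(c_s(x_k)-1\bigr)\,\nu(ds).
\end{aligned}
$$

This is (4.6). The first line shows that $\Lambda\Phi\ge0$, and (4.4) shows that $\Phi\ge0$. ∎

Formally, (4.5) and (4.6) combine to give

$$h(n-1)+(\Delta_k+\Lambda)\Phi(\mathbf x)=\int(\Delta\varphi_s+c_s)(x_k)\,\nu(ds).$$

For a solution, the integrand is nonnegative and vanishes for $s>\sigma(x_k)$. The next two subsections make this argument rigorous, allowing for ties and infinite costs.

### 4.2 Verifying the Cost Function: Lower Bound

**Proposition 4.3.** *If $\varphi$ solves the single-job equation, then every policy has $\mathbf E[h(N_Q)]\ge\lambda^2M$.*

*Proof.* We may assume $J<\infty$. Fix $L>0$ and a grid $\{0,\varepsilon,2\varepsilon,\dots,L\}$. Let $\hat\varphi$ interpolate $\varphi$ linearly in $s$ on this grid and be constant for $s\ge L$. Then $\hat\varphi$ is a bounded profile. We mark the objects built from it with hats.

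Since $\varphi'_v(a)$ is monotone with values in $[0,1]$, we have $\int_0^L|\hat\varphi'_v(a)-\varphi'_v(a)|\,dv\le\varepsilon$. On each grid cell, $\hat\varphi'$ is the average of $\varphi'$. So at every grid point $s$,

$$|\hat I_s(x)-I_s(x)|=\Bigl|\int_0^s\bigl(\hat\varphi'_v(a)-\varphi'_v(a)\bigr)\varphi'_v(x)\,dv\Bigr|\le\varepsilon. \tag{4.7}$$

In particular, $\hat c_s\ge c_s-\lambda|\theta|\varepsilon$ at grid points.

The measure $\hat\nu$ is supported on the grid, where $\hat\varphi_s=\varphi_s$. Lemma 4.2 and (3.3) therefore give, for every job $k$,

$$h(n-1)+(\Delta_k+\Lambda)\hat\Phi(\mathbf x)=\int(\Delta\varphi_s+\hat c_s)(x_k)\,\hat\nu(ds)\ge-\lambda|\theta|\varepsilon\,h(n-1).$$

Lemma 2.1 applies to $\hat\Phi$. Indeed, the integral in (4.4) is a finite sum over cells, and on each cell $\hat\varphi'=(\varphi_{s+\varepsilon}-\varphi_s)/\varepsilon$. For $\theta\ne0$ we have $\theta^2G_2(\mathbf u)=\prod_k(1+\theta u_k)-1-\theta\sum_ku_k$. For $\theta=0$, $G_2$ is the second elementary symmetric polynomial. Hence

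$$\hat\psi_0\le(1+\lambda|\theta|\varepsilon)J+\mathbf E\bigl[\hat\Phi(\mathbf x(t\wedge B))\bigr]. \tag{4.8}$$

We show that the last term vanishes as $t\to\infty$. First, $\hat\psi$ is at most a constant times $m$, and Lemma 2.1 gives

$$\mathbf E\sum_km(x_k(t\wedge B))=m(a)-(1-\rho)\mathbf E[t\wedge B]\to0 .$$

Second, the integral term of $\hat\Phi$ is at most $L\sum_{j=1}^{N-1}h(j)\le LW$, where $W$ is the sum of $h(N(t-))$ over arrival times $t\in(0,B)$. Since arrivals are Poisson,

$$\mathbf E[W]=\lambda\,\mathbf E\int_0^Bh(N(t))\,dt=\lambda(\mathbf E[B]+zJ)<\infty .$$

The integral term is zero at time $B$, so its expectation tends to $0$ by dominated convergence.

Combining (2.1), (4.7), and (4.8) yields

$$(1+\lambda|\theta|\varepsilon)\,\mathbf E[h(N_Q)]\ge\lambda^2\hat M\ge\lambda^2\Bigl(\mathbf E_a\int_0^XI_L(Y(t))\,dt-\varepsilon m(a)\Bigr).$$

Let $\varepsilon\to0$ and then $L\to\infty$. ∎

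### 4.3 Verifying the Cost Function: Upper Bound

We prove a slightly more general statement than Theorem 4.1 needs, for use in Sections 5 and 6.

**Proposition 4.4.** *Let $\varphi$ be a profile with $\varphi_\infty\le Cm$ for a constant $C$. Suppose that for every $s$, $\Delta\varphi_s$ exists and $\Delta\varphi_s+c_s\le0$ wherever $\varphi_s<s$. Let $\delta>0$ satisfy $2\lambda z\delta<1$. Then the $\delta$-index policy almost surely has finitely many rounds per busy period, and*

$$J\le\frac{\psi_0+2\lambda\delta\,m(a)/(1-\rho)}{1-2\lambda z\delta}. \tag{4.9}$$

*The same bound holds for any cap $\bar n\ge1$ if arrivals that find $\bar n$ jobs are discarded without ending the round.*

*Proof.* **Finitely many rounds.** We have $\sigma\le\varphi_\infty\le Cm$. Within a stage, $m$ is bounded if the stage size is bounded, and otherwise $m$ is bounded on bounded sets of ages. So the index is bounded along each job's trajectory.

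A busy period has finitely many arrivals and completions. Every round that ends in neither raises the sum of the indices by at least $\delta$. There cannot be infinitely many such rounds in a row, so the number of rounds is finite.

**One round.** Suppose a round starts in state $\mathbf x$ with $n$ jobs and serves job $k$, whose state is $x$. Let $\eta$ be its length, and let $\mathbf x^+$ be the state after it, including any new job. The expected jump in $\Phi$ caused by an arrival is the expected integral of $\Lambda\Phi$ over the round. So (4.5), (4.6), and optional stopping for $\psi$ give

$$\mathbf E\bigl[\Phi(\mathbf x^+)-\Phi(\mathbf x)+h(n-1)\eta\bigr]=\int d_s\,\nu(ds), \tag{4.10}$$

where

$$d_s=\mathbf E_x\Bigl[\varphi_s(Y(\eta))-\varphi_s(x)+\int_0^\eta c_s(Y(t))\,dt\Bigr].$$

All terms are integrable, because $\varphi_s\le Cm$, $c_s$ is uniformly bounded, and $\eta\le X$. Since job $k$ has least index, $\nu$ is supported on $[\sigma(x),\infty)$. Put $s_0=\sigma(x)+\delta$.

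- If $s\ge s_0$, then $\varphi_s(Y(t))<s$ for $t<\eta$. By (2.3), $d_s\le0$.
- If $\sigma(x)\le s<s_0$, then $d_{s_0}\le0$ and $c_s\le c_{s_0}$ imply
  $$d_s\le d_s-d_{s_0}\le(\varphi_{s_0}-\varphi_s)(x)-\mathbf E_x\bigl[(\varphi_{s_0}-\varphi_s)(Y(\eta))\bigr].$$
  The function $\varphi_{s_0}-\varphi_s$ takes values in $[0,s_0-s]$. If the round ends because of the index, right-continuity gives $\varphi_{s_0}(Y(\eta))=s_0$, so this function equals $s_0-s$ at $Y(\eta)$.

Therefore (4.10) is at most

$$\delta\,h(n-1)\,\mathbf P\{\text{the round ends in an arrival or a completion}\}. \tag{4.11}$$

**Summing over rounds.** Let $t_K$ be the end of round $K$, or the end of the busy period if that comes first. Let $J_K=\mathbf E\int_0^{t_K}h(N(t)-1)\,dt$. This is finite, because $N\le K+1$ on $[0,t_K]$.

Match each completion that takes $N$ from $n\ge2$ to $n-1$ with the latest earlier arrival that took $N$ from $n-1$ to $n$. An arrival at time $t$ and its matched completion then have total weight at most $2h(N(t-))$ in (4.11). Summing over rounds and using $\Phi\ge0$, we obtain

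$$J_K\le\psi_0+2\lambda\delta\,\mathbf E\int_0^{t_K}h(N(t))\,dt\le\psi_0+2\lambda\delta\Bigl(\frac{m(a)}{1-\rho}+zJ_K\Bigr).$$

Rearranging and letting $K\to\infty$ proves (4.9).

With a cap, a round with $\bar n$ jobs has no arrival term. Since $\Lambda\Phi\ge0$, equation (4.10) holds for that round with "$\le$". Discarding jobs does not lengthen the busy period, so the rest of the argument is unchanged. ∎

*Proof of Theorem 4.1.* We have $M\le m(a)\varphi_\infty(a)$. Conversely, (3.4) shows that $\varphi_\infty(a)<\infty$ if $M<\infty$ or $z\le1$. In that case, (3.4) also gives $\varphi_\infty\le Cm$ for a constant $C$. So Proposition 4.4 applies, and multiplying (4.9) by $\lambda(1-\rho)$ gives (4.2).

Letting $\delta\to0$ shows that the infimum is at most $\lambda^2M$. Proposition 4.3 gives the reverse inequality, whether or not $M$ is finite. ∎

## 5 Queue Length Tail Analysis

We now determine for which $z>1$ the optimal cost is finite. The criterion involves a stopping problem with no fixed point to solve.

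**Definition 5.1.** For $\kappa\ge0$ and $z>1$, let

$$H_{\kappa,z}(x)=\inf_\tau\mathbf E_x\bigl[e^{\kappa\tau}z^{\mathbf 1\{\tau<X\}}\bigr]-1 .$$

The *critical value* is

$$z^*=\min\{z>1:\ \lambda H_{\kappa,z}(a)\ge\kappa\text{ for some }\kappa>0\}.$$

The function $H_{\kappa,z}$ is the function $u$ of Lemma 3.3 with $\alpha=-\kappa$, $\ell=\kappa$, and $s=z-1$. It can therefore be computed stage by stage using (3.5).

**Theorem 5.2 (Optimal Decay Rate).** *In the model of Section 2, the minimum defining $z^*$ exists, and the following hold.*

1. *There is a constant $C>0$ such that every policy has $\mathbf P\{N=n\}\ge C(z^*)^{-n}$ for all $n\ge1$.*
2. *For $z>1$, the optimal cost is finite if and only if $z<z^*$.*
3. *Some policy has $\lim_{n\to\infty}\mathbf P\{N\ge n\}^{1/n}=1/z^*$.*

*Proof.* **The minimum exists.** Call $(\kappa,z)$ a *witness* if $\kappa>0$, $z>1$, and $\lambda H_{\kappa,z}(a)\ge\kappa$. Choose $b>0$ with $\mathbf P_a\{X>b\}>0$, and take $z=e^{\kappa b}$. Then $1+H_{\kappa,z}(a)\ge e^{\kappa b}\mathbf P_a\{X>b\}$, so we obtain a witness for large $\kappa$.

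Next, choose $\varepsilon>0$ with $e^{|\mathcal I|\varepsilon}\rho<1$. Giving up at age $\varepsilon/\kappa$ in every stage shows that

$$H_{\kappa,z}(a)\le e^{|\mathcal I|\varepsilon}\Bigl(\kappa m(a)+(z-1)\sum_i\bar F_i(\varepsilon/\kappa)\Bigr).$$

Finite means imply $\bar F_i(\varepsilon/\kappa)=o(\kappa)$ as $\kappa\to0$. So witnesses with $z$ in a bounded set have $\kappa$ bounded away from $0$. Every witness also has $\kappa\le\lambda(z-1)$, because $H_{\kappa,z}\le z-1$.

Finally, $H_{\kappa,z}(a)$ is an infimum of continuous functions of $(\kappa,z)$, so it is upper semicontinuous. The witnesses with $z$ at most a given bound thus form a compact set, and the minimum is attained.

**Part 1.** Let $(\kappa,z^*)$ be a witness, and let $\Psi(\mathbf x)=\prod_k(1+H_{\kappa,z^*}(x_k))$. Lemma 3.3 gives $\Delta_k\Psi\ge-\kappa\Psi$. The witness property gives $\Lambda\Psi\ge\kappa\Psi$. By Lemma 2.1, $\Psi$ is a submartingale during the busy period under every policy.

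Its initial mean is at least $1+\kappa/\lambda$. It is at most $(z^*)^N$, and it equals $1$ at time $B$. Stopping when $N$ first reaches $n+1$ gives

$$\mathbf P\{N\text{ reaches }n+1\text{ during the busy period}\}\ge\frac\kappa\lambda(z^*)^{-n-1}.$$

The left side is at most the expected number of arrivals in a busy period that find $n$ jobs. That expectation is $\mathbf P\{N=n\}/(1-\rho)$, which proves Part 1.

**Part 2.** By Part 1, every policy has infinite cost for $z\ge z^*$. Now let $1<z<z^*$, and let $\varphi$ be a solution. Put

$$p(x)=\lim_{s\to\infty}\varphi'_s(x),\qquad\kappa=\lambda\theta p(a).$$

We first show that $p=0$. As $s\to\infty$, we have $\varphi_s/s\to p$ and $\theta c_s/s\to\kappa(1+\theta p)$, pointwise and boundedly. Apply (2.3) and integration by parts to $e^{\kappa t}(1+\theta\varphi_s(Y(t))/s)$. Using $\Delta\varphi_s\ge-c_s$ and $\varphi_s\le s$, we find that for every stopping policy,

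$$\mathbf E_x\bigl[e^{\kappa\tau}z^{\mathbf 1\{\tau<X\}}\bigr]\ge1+\frac{\theta\varphi_s(x)}s+\mathbf E_x\int_0^\tau e^{\kappa t}\Bigl(\kappa+\frac{\kappa\theta\varphi_s}s-\frac{\theta c_s}s\Bigr)(Y(t))\,dt .$$

Since $\tau$ is bounded, the last term tends to $0$ as $s\to\infty$. Hence $\theta p\le H_{\kappa,z}$, and so $\kappa\le\lambda H_{\kappa,z}(a)$. Because $z<z^*$, this forces $\kappa=0$. Then $\theta p\le H_{0,z}=0$.

Now let $g(v)=\mathbf E_a\int_0^X\varphi_v(Y(t))\,dt$, which is at most $vm(a)$. Dominated convergence gives $g(v)/v\to0$. So for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $g(v)\le\varepsilon v+C_\varepsilon$ for all $v$. By (3.2) and (3.4),

$$(1-\rho)\varphi_s(a)\le m(a)+\lambda\theta\int g(v\wedge s)\,\mu(dv)\le m(a)+\lambda\theta\bigl(\varepsilon\varphi_s(a)+C_\varepsilon\bigr).$$

Taking $\lambda\theta\varepsilon<1-\rho$ shows that $\varphi_\infty(a)<\infty$. By Theorem 4.1, the optimal cost is finite.

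**Part 3.** Choose $1=z_0<z_1<z_2<\cdots$ tending to $z^*$. Part 2 and Proposition 4.4 give, for each $j\ge1$, a policy $\pi_j$ and a finite constant $K_j$ such that

$$\mathbf E\int_0^Bz_j^{N(t)}\,dt\le K_j\qquad\text{under }\pi_j\text{ with any cap.}$$

Choose caps $n_j$ so large that $\lambda K_{j+1}(z_{j-1}/z_j)^{n_j}\le1/2$.

We organize jobs into nested groups. The first job of a busy period starts a group of layer $1$. A group of layer $j$ runs $\pi_j$ and accepts arrivals while it holds fewer than $n_j$ jobs. An arrival that finds the active group full suspends it and starts a group of layer $j+1$. The suspended group resumes when the new group is empty.

With its suspensions deleted, each group is a busy period of the capped system. A group of layer $j$ therefore starts at most $\lambda K_jz_j^{-n_j}$ groups of the next layer in expectation. While it is active, the suspended groups hold $n_1+\dots+n_{j-1}$ jobs. So for $1<z<z^*$,

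$$\mathbf E\int_0^Bz^{N(t)}\,dt\le\sum_{j\ge1}K_j\max\{1,(z/z_j)^{n_j}\}\prod_{l<j}\lambda K_l(z/z_l)^{n_l}.$$

Once $z_{j-1}\ge z$, term $j+1$ is at most half of term $j$. Thus this one policy has $\mathbf E[z^N]<\infty$ for every $z<z^*$. Markov's inequality and Part 1 give the claimed limit. ∎

## 6 Practical Takeaways for Geometric Holding Costs

### 6.1 Impact of Optimizing Only the Mean

The Gittins policy can be far from optimal, even with two light-tailed stages at moderate load.

**Proposition 6.1.** *Let $\lambda=1/2$. Suppose each job has a stage of size $1$, followed with probability $1/30$ by an exponential stage of mean $1$. Then $\mathbf E[3^N]=\infty$ under the Gittins policy, whereas $z^*>3$.*

*Proof.* The Gittins threshold $\sup\{r:f_r(x)=r\}$ equals $\min\{30/29,31/30\}=31/30$ for a new job. It decreases during the first stage and equals $1$ during the second. So the Gittins policy never preempts.

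The number of arrivals during $t$ units of the second stage is Poisson with mean $t/2$. Counting only the second stage of the first job,

$$\mathbf E\int_0^B3^{N(t)}\,dt\ge\frac1{30}\int_0^\infty e^{-t}e^{(3-1)t/2}\,dt=\infty .$$

To show $z^*>3$, note that $H_{\kappa,z}$ is nondecreasing in $z$. It is thus enough to show $H_{\kappa,3}(a)<2\kappa$ for all $\kappa>0$. For $\kappa>1$, this follows from $H_{\kappa,3}\le2$.

Let $0<\kappa\le1$. In the second stage, giving up at once shows $H_{\kappa,3}\le2$. For $\kappa<1$, letting the stopping age tend to infinity shows $H_{\kappa,3}\le\kappa/(1-\kappa)$. So $H_{\kappa,3}\le3\kappa$ in that stage. Serving the first stage in full then gives

$$1+H_{\kappa,3}(a)\le e^\kappa(1+\kappa/10).$$

The right side is convex in $\kappa$. It equals $1$ at $\kappa=0$ and $1.1e<3$ at $\kappa=1$, so it is below $1+2\kappa$ on $(0,1]$. ∎

In this example, finishing a job's rare second stage is best for the mean, but a long queue can build up in the meantime.

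### 6.2 Rough Guideline: Scale the Arrival Rate by $z$

For $z$ close to $1$, the Gittins order is safe. Its geometric cost is bounded using the formula for the mean, evaluated at arrival rate $\lambda z$.

**Proposition 6.2.** *Let $1\le z<1/\rho$, and let $Q(\lambda z)$ be the optimal mean number of waiting jobs at arrival rate $\lambda z$. Let $\varphi$ be the profile of Proposition 3.5 for that arrival rate, whose index orders jobs as the Gittins policy does. If $\delta>0$ and $2\lambda z\delta<1$, then at arrival rate $\lambda$ its $\delta$-index policy has*

$$\mathbf E[h(N_Q)]\le\frac{z^{-2}Q(\lambda z)+2\lambda\rho\delta}{1-2\lambda z\delta}.$$

*Proof.* By Proposition 3.5, $\varphi_\infty\le m/(1-z\rho)$, and $\Delta\varphi_s=-(1+\lambda z\varphi_s(a))$ wherever $\varphi_s<s$. For the parameters $\lambda$ and $z$, equation (3.1) gives $c_s\le1+\lambda z\varphi_s(a)$. So Proposition 4.4 applies. Finally, Theorem 4.1 for the mean gives $Q(\lambda z)=(\lambda z)^2M$. ∎

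As $\delta\to0$, this bound becomes exact for the M/M/1 queue.

## 7 Conclusion

The exact formula of [13] for the optimal mean queue length is the case $z=1$ of a formula for the optimal geometric holding cost at every $z\ge0$. For other values of $z$, one term is added to the cost rate of the single-job stopping problem. The same analysis gives the optimal decay rate of the queue length distribution, using only first moments of the stage sizes.

We leave two questions open. We have not shown that the iteration of Section 3.2 converges when $z<1$. We have also shown only that index policies approach the optimal cost as their tolerance vanishes, without constructing a limiting policy.

## Appendix A: Deferred Proofs

*Proof of Lemma 2.1.* We use multiparameter optional sampling [7, 8]. It states that if $Z$ is a right-continuous martingale indexed by $[0,\infty)^d$ and $\mathbf S\le\mathbf T$ are bounded stopping points, then $\mathbf E[Z(\mathbf T)\mid\mathcal F_{\mathbf S}]=Z(\mathbf S)$.

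For functions of the first kind, let $\Psi_\varepsilon(\mathbf x)=\prod_k(1+\varepsilon u(x_k))$, and let $\mathcal L=\sum_k\gamma_k\Delta_k+\Lambda$. Suppose first that $|\varepsilon u|\le1/2$. By (2.3) and integration by parts,

$$Z_j(b)=\frac{1+\varepsilon u(Y_j(b))}{1+\varepsilon u(Y_j(0))}\exp\Bigl(-\int_0^b\frac{\varepsilon\Delta u}{1+\varepsilon u}(Y_j(v))\,dv\Bigr)$$

is a martingale in the service $b$ of job $j$. Since arrivals are Poisson,

$$Z_0(t)=e^{-\lambda\varepsilon u(a)t}\prod_{j\text{ arrived by }t}\bigl(1+\varepsilon u(Y_j(0))\bigr)$$

is a martingale in $t$. These martingales are independent. So for a finite set $A$ of labels, $Z_0(t)\prod_{j\in A}Z_j(b_j)$ is a multiparameter martingale. Here the other trajectories and the randomization are included in the initial $\sigma$-field.

Because the policy is nonanticipating, $(t,(T_j(t))_{j\in A})$ is a bounded stopping point. Hence $Z_0(t)\prod_{j\in A}Z_j(T_j(t))$ is a martingale in $t$. It is bounded by $e^{Ct}(3/2)^{n(t)}$, where $n(t)$ counts arrivals in $[0,t]$ and $C$ does not depend on $A$. Let $A$ increase to the set of all labels, and stop at $B$. This shows that

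$$\Psi_\varepsilon(\mathbf x(t\wedge B))\exp\Bigl(-\int_0^{t\wedge B}\frac{\mathcal L\Psi_\varepsilon}{\Psi_\varepsilon}(\mathbf x(v))\,dv\Bigr)$$

is a martingale. The integrand is bounded, so integration by parts gives the claim for $\Psi_\varepsilon$.

The claim says that each increment of the compensated process has mean zero on each event in the earlier history. That mean is an entire function of $\varepsilon$, because $n(t)$ has all exponential moments. It therefore vanishes for all $\varepsilon$, and so does each of its Taylor coefficients. This covers both the products and the elementary symmetric polynomials.

For functions of the second kind, let $u(x)=\mathbf E_x\int_0^Xf(Y(t))\,dt$. Apply optional sampling to the uniformly integrable martingales

$$u(Y_j(b))-u(Y_j(0))+\int_0^bf(Y_j(v))\,dv .$$

At $b=T_j(t)$, term $j$ has $L^1$ norm at most a constant times the probability that job $j$ has arrived by time $t$. So the terms can be summed over $j$. Adding the arrival martingale $\sum_{j\text{ arrived by }t}u(Y_j(0))-\lambda u(a)t$ and stopping at $B$ proves the claim. ∎

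*Proof of Lemma 3.3.* Costs are nonnegative, and giving up at once costs $s$, so $0\le u\le s$. We use backward induction through the acyclic stages.

Fix a stage $i$, and write $u_+=u(i+)$ and $F_i=1-\bar F_i$. By induction, the infima for all later stages can be approached simultaneously. Conditioning on the end of stage $i$ gives

$$w(y)u\langle i,y\rangle=\inf_{b\ge y}\Bigl[\int_y^bw\ell\,dv+u_+\int_{(y,b]}e^{-\alpha v}F_i(dv)+sw(b)\Bigr].$$

Choosing $b$ nearly optimally at $y=0$ extends the simultaneous approximation to stage $i$. Substituting $e^{-\alpha v}F_i(dv)=-dw(v)-\alpha w(v)\,dv$ gives (3.5).

Now define

$$R(b)=\int_0^bw(\ell-\alpha u_+)\,dv+(s-u_+)w(b),\qquad R_*(y)=\inf_{b\ge y}R(b).$$

Equation (3.5) says that

$$w(y)\bigl(u\langle i,y\rangle-u_+\bigr)+\int_0^yw(\ell-\alpha u_+)\,dv=R_*(y). \tag{A.1}$$

This also holds where $\bar F_i(y)=0$. Let $C=\sup\ell+|\alpha|s$. Since $u_+\le s$, we have the inequality of measures $dR\le w(\ell-\alpha s)\,dv\le Cw\,dv$. Consequently,

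$$0\le R_*(y')-R_*(y)\le C\int_y^{y'}w\,dv\qquad\text{for }y\le y' .$$

So $R_*$ is locally absolutely continuous, with derivative $wD$ for some function $D$ with $0\le D\le C$.

If $u\langle i,y\rangle<s$, then $R_*(y)<R(y)$. Since $R$ is right-continuous, $R_*$ is then constant on an interval starting at $y$. We may thus take $D=0$ at all such ages. Multiplying (A.1) by $e^{\alpha y}$ and differentiating gives (2.2) with $\Delta u=\alpha u-\ell+D$. The remaining claims follow. ∎

*Proof of Proposition 3.4.* The cost rate that defines $\mathcal T\varphi$ is

$$\ell_s(x)=c_s(x)+\lambda\varphi_s(x)=1+\lambda\int_0^sG_1\bigl(\varphi'_v(a),\varphi'_v(x)\bigr)\,dv .$$

Here $G_1(u_1,u_2)=u_1+u_2+\theta u_1u_2$ is nonnegative and nondecreasing in each argument on $[0,1]^2$. So $\ell_s$ is concave and nondecreasing in $s$, and $\ell_s\le1+\lambda(1+z)s$. Each stopping policy then has a cost that is concave and nondecreasing in $s$. Taking the infimum shows that $\mathcal T\varphi$ is a profile.

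Suppose profiles $\varphi^n$ converge pointwise to $\varphi$. By concavity, their derivatives converge for almost every $s$, so $\ell^n_s\to\ell_s$ pointwise and boundedly. Hence

$$|(\mathcal T\varphi^n)_s(x)-(\mathcal T\varphi)_s(x)|\le\mathbf E_x\int_0^X|\ell_s^n-\ell_s|(Y(t))\,dt\to0 .$$

Thus $\mathcal T$ is sequentially continuous under pointwise convergence. By Lemma 3.3, it remains to find a fixed point of $\mathcal T$.

**Case $z\ge1$.** By (3.2), $I_s(x)$ does not decrease when the function $v\mapsto\varphi_v(x)$ is increased pointwise. By symmetry, the same holds for $v\mapsto\varphi_v(a)$. Since $\theta\ge0$, the map $\mathcal T$ is monotone. The iterates $\mathcal T^n0$ therefore increase to a profile, which is a fixed point by continuity.

**Case $z<1$.** Represent a profile by the functions

$$U_i(s,y)=\bar F_i(y)\bigl(\varphi_s\langle i,y\rangle-\varphi_s(i+)\bigr),\qquad s,y\ge0 .$$

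This representation is linear. By backward induction through the stages, it is injective, and pointwise convergence of the $U_i$ is equivalent to pointwise convergence of the profiles. Each $U_i$ is $1$-Lipschitz in $s$ and satisfies $|U_i|\le s$.

By Lemma 3.3, there is a constant $C$ such that, for every profile in the range of $\mathcal T$, each $U_i(s,\cdot)$ is Lipschitz with constant $C(1+s)$. Let $\mathcal K$ be the set of all profiles with this property. It is nonempty, convex, and closed under pointwise limits.

By the Arzelà–Ascoli theorem, $\mathcal K$ is compact under locally uniform convergence of the $U_i$. On $\mathcal K$, this convergence coincides with pointwise convergence. So $\mathcal T$ is a continuous self-map of a nonempty compact convex subset of a locally convex space. The Schauder–Tychonoff theorem gives a fixed point. ∎
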